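# Solution selection by the regularization semismooth Newton method based on the generalized Fischer–Burmeister function for monotone LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which solution is found by the regularization semismooth Newton method based on the generalized Fischer–Burmeister function $\phi_p$ when a monotone linear complementarity problem has more than one. The answer depends on $p$ and on the exponent $t\in[1/2,1]$ that controls the regularization parameter. For $t=1/2$ the whole sequence converges from every starting point. Its limit is the least-norm solution if the solution set is nondegenerate and has a strictly complementary point. Without nondegeneracy, it can be the solution of largest norm. For $t>1/2$ the local behavior near strictly complementary solutions changes at $2t=p^2$. If $2t<p^2$, sequences started close to such a solution along any fixed ray stay close to it. If $2t>p^2$ and the solution set is bounded, then for almost every solution and ray they are carried away along a reweighted least squares orbit. They converge to a vertex if the solution set is nondegenerate and this orbit stays in its relative interior.

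*Keywords:* Linear complementarity problem (LCP); Generalized Fischer–Burmeister function; Tikhonov regularization; Semismooth Newton method; Nonisolated solutions

## 1. Introduction

Let $F(x)=Mx+q$, where $M\in\mathbb R^{n\times n}$ is positive semidefinite but not necessarily symmetric. The monotone linear complementarity problem (LCP) asks for $x\in\mathbb R^n$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$
We assume that its solution set $S$, a convex polyhedron, is nonempty. Tikhonov regularization replaces $F$ by $F(x)+\varepsilon x$. The exact solutions of the regularized problems tend to the least-norm point of $S$ as $\varepsilon\downarrow0$ [11].

Sun [12] proposed to treat $\varepsilon$ as a variable and to take only one Newton step for each of its values. Chen and Pan [3] extended his method to the generalized Fischer–Burmeister (FB) functions
$$\phi_p(a,b)=\|(a,b)\|_p-(a+b),\qquad p>1.$$
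The method is applied to the system
$$H_p(\varepsilon,x):=\big(\varepsilon,\ \phi_p(x_1,y_1),\dots,\phi_p(x_n,y_n)\big)=0,\qquad y:=F(x)+\varepsilon x,$$
and it steers $\varepsilon$ toward a multiple of $\|H_p\|^{2t}$, where $t\in[1/2,1]$.

The theorems of [3] are the same for all $p$. They show that accumulation points are solutions, and they give convergence of the whole sequence under a nonsingularity condition that forces $S$ to be a single point. This leaves a natural question. When $S$ is larger, which solution does the method find, and does the choice of $p$ affect it? We find three regimes.

- **$t=1/2$.** The whole sequence converges. The limit is the least-norm solution if $S$ is nondegenerate and has a strictly complementary point (Theorems 4.1 and 4.2). Nondegeneracy cannot be dropped (Example 6.2).
- **$1<2t<p^2$.** No strictly complementary solution is preferred. Each is the limit of a sequence started near it with a small $\varepsilon$ (Theorem 5.1).
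- **$2t>p^2$.** If $S$ is bounded and has a strictly complementary point, almost every solution is unstable. The iterates follow an explicit orbit, and they converge to a vertex if $S$ is nondegenerate and the orbit stays in its relative interior (Theorem 5.3). Under a further geometric condition, the possible strictly complementary limits form a null subset of $S$ (Theorem 5.2).

For $t=1$ the threshold is $p=\sqrt2$. It separates the FB function from $\phi_{1.1}$, the best performer in the experiments of [3].

The following heuristic explains the threshold. Write $h_k$ for the $k$th value of $\|H_p\|$. The function $\phi_p$ adds its own diagonal term, of size $h_k^p$, to the Newton matrix. For small $p$ one has $h_k\approx h_{k-1}^p$, so this term has size $h_{k-1}^{p^2}$. It competes with the Tikhonov term $\varepsilon_k\approx h_{k-1}^{2t}$, and the larger of the two governs the motion along $S$.

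The closest earlier results concern other algorithms. Zhao and Li [15] designed a path-following method for least-norm solutions of linear programs, and Huang [8] designed smoothing methods for maximally complementary solutions. Fast convergence to nonisolated solutions is known for a smoothing Newton method [9] and for proximal methods [10,14]. We know of no earlier result in which the exponent of the NCP-function decides which solution is selected. Our proofs use the finite-length argument for descent methods (see [1]) and the layered least squares limit of weighted least squares [13]. The orbit in the third regime is related to the FOCUSS iteration for sparse recovery [5].

In what follows, $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, $e_j$ is the $j$th unit vector, and $\lambda_+=\max\{\lambda,0\}$. Powers of vectors are taken componentwise. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We put $\bar p=\min\{p,2\}$ and $c_p=1-1/p$.

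## 2. Preliminaries

In this section, we recall the method and rewrite its Newton equation. Fix $\bar\varepsilon>0$, $\gamma,\delta\in(0,1)$ and $\sigma\in(0,1/2)$ with $\gamma\bar\varepsilon<1$. For $z=(\varepsilon,x)$, put
$$h=\|H_p(z)\|,\qquad \hat\varepsilon=\gamma\bar\varepsilon\min\{1,(h^2/2)^t\},\qquad \Omega=\{z:\varepsilon>0,\ \varepsilon\ge\hat\varepsilon\}.$$
For $h\le\sqrt2$ we have $\hat\varepsilon=\kappa h^{2t}$, where $\kappa=2^{-t}\gamma\bar\varepsilon<1$.

**Algorithm 2.1** ([3, Algorithm 4.1]). *Given $z\in\Omega$, choose $V\in\partial H_p(z)$ and solve $H_p(z)+V\Delta z=(\hat\varepsilon,0)$. The next iterate is $z'=z+\alpha\Delta z$, where $\alpha$ is the largest of $1,\delta,\delta^2,\dots$ such that*
$$\|H_p(z+\alpha\Delta z)\|^2\le[1-2\sigma(1-\gamma\bar\varepsilon)\alpha]\,h^2.\tag{1}$$

A *run* is a sequence $z^k=(\varepsilon_k,x^k)$ generated from some $z^0\in\Omega$. It is *standard* if $\varepsilon_0=\bar\varepsilon$, as in [3]; then $x^0$ is arbitrary. We say that a run converges to $\bar x$ if $z^k\to(0,\bar x)$. We often omit $k$ and mark the next iterate by a prime.

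**Lemma 2.1** ([3, Property 2.2, Propositions 4.2 and 4.3, Theorems 4.1 and 4.2]). *We have $|\phi_p(a,b)|\asymp|\min\{a,b\}|$. Every run is well defined and stays in $\Omega$. If $t=1/2$ or $S$ is bounded, then every standard run is bounded and $h_k\to0$.*

Let $\rho=\hat\varepsilon/\varepsilon\in(0,1]$, and define the *Newton point* by
$$\hat x=x+\Delta x,\qquad \hat y=F(\hat x)+E,\qquad E=\varepsilon(\Delta x+\rho x).$$
Thus $E$ is a proximal term centered at $(1-\rho)x$, much as in Halpern's iteration [6]. A step of length $\alpha$ gives
$$(\varepsilon',x',y')=(1-\alpha)(\varepsilon,x,y)+\alpha(\hat\varepsilon,\hat x,\hat y)-\big(0,0,\alpha^2(\varepsilon-\hat\varepsilon)\Delta x\big).\tag{2}$$

The function $\phi_p$ is convex and positively homogeneous, and its subgradients are nonpositive and nonzero. By Euler's identity, the Newton equation says that $(\hat x_i,\hat y_i)$ is orthogonal to a subgradient of $\phi_p$ at $(x_i,y_i)$. Hence $\hat x_i\hat y_i\le0$.

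More precisely, let $(w,v)$ be the pair $(x_i,y_i)$ in either order, and let $(\hat w,\hat v)$ be the corresponding Newton pair. If $w>0$, then
$$\hat v=-g(-v/w)\,\hat w,\qquad g(\theta)=\frac{(1+|\theta|^p)^{c_p}-1}{(1+|\theta|^p)^{c_p}+\operatorname{sgn}(\theta)|\theta|^{p-1}}.\tag{3}$$
Here $g(\theta)\asymp|\theta|^p$ on $[-1,1]$, and $g(\theta)\sim c_p|\theta|^p$ as $\theta\to0$. Also $|\phi_p(w,v)|\le2|v|$ for $w\ge0$.

If $v\ne0$, then $\hat w=-\hat v f_\pm(w/|v|)$, where $\pm$ is the sign of $v$ and $f_\pm(\lambda)=(\partial_2\phi_p/\partial_1\phi_p)(\lambda,\pm1)$. Both functions are continuous, tend to $1/2$ at $-\infty$, and are asymptotic to $\lambda^p/c_p$ at $+\infty$. Moreover $f_->0$, and $f_-(\lambda)>\lambda$ by Euler's identity and $\phi_p(\lambda,-1)>0$. Therefore
$$0\le f_\pm(\lambda)\le C(1+\lambda_+^p),\qquad f_-(\lambda)\ge\lambda_++c(1+\lambda_++\lambda_+^p).\tag{4}$$

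Next we describe $S$. Any two solutions $x^*,x^{**}$ satisfy $(x^*)^TF(x^{**})=0$ and $(M+M^T)(x^*-x^{**})=0$ [4, Theorem 3.1.7]. Let $L=\operatorname{span}(S-S)$. For $u\in L$, the function $u^TF(x)+(Mu)^Tx$ is thus constant in $x$ and vanishes on $S$. Consequently,
$$u^Ty+(Mu)^Tx=\varepsilon u^Tx,\qquad u^T\hat y+(Mu)^T\hat x=u^TE\qquad(u\in L).\tag{5}$$

Several results use the following assumption.

**(A1)** *Some solution is strictly complementary, that is, $x+F(x)>0$.*

Let $B$ be the support of such a solution and $N$ its complement. Then $x_N=0$ and $F_B(x)=0$ on $S$, and $L=\{u:u_N=0,\ (Mu)_B=0\}$. We put
$$w=(x_B,y_N),\qquad v=(y_B,x_N),\qquad \tilde u=(I+M)u,\qquad \tilde L=(I+M)L,$$
and define $\hat w,\hat v$ in the same way.

The map $x\mapsto x+F(x)$ identifies $S$ with $P=\mathcal A\cap\mathbb R^n_+$, where $\mathcal A$ is an affine space with direction $\tilde L$. We write $\bar w$ for the image of $\bar x\in S$. The strictly complementary solutions form the relative interior $\operatorname{ri}S$. Now (5) reads
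$$\tilde u^Tv=\varepsilon u^Tx,\qquad \tilde u^T\hat v=u^TE\qquad(u\in L).\tag{6}$$
For bounded $x$, the description of $L$ gives
$$\|\Delta x_N\|+\operatorname{dist}(\Delta x,L)\le C\big(\|v\|+\|\hat v\|+\varepsilon+\varepsilon\|\Delta x\|\big).\tag{7}$$
When $w>0$, we set $\theta_i=-v_i/w_i$, $d_i=g(\theta_i)$ and $D=\operatorname{diag}(d)$, so that $\hat v=-D\hat w$.

We call $S$ *nondegenerate* if the following holds as well.

**(A2)** *For each $\bar w\in P$, the functionals $\tilde u\mapsto\tilde u_j$ with $\bar w_j=0$ are linearly independent on $\tilde L$.*

## 3. Properties of the Newton step

In this section, we prove four estimates for a single step. The first needs no assumption on $S$.

**Proposition 3.1.** *Let $X$ be bounded. There is $C_*>0$ such that every $z\in\Omega$ with $x\in X$ and $h$ sufficiently small satisfies*
$$\frac34\|\Delta x\|^2+\rho\,x^T\Delta x+\frac{|\hat x^T\hat y|}{2\varepsilon}\le C_*\eta,\qquad\eta:=\frac{h^{\bar p}}{\varepsilon}.\tag{8}$$

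**Proof.** For $I\cup J=\{1,\dots,n\}$, let
$$S_{IJ}=\{x\ge0:F(x)\ge0,\ x_I=0,\ F_J(x)=0\}\subseteq S.$$
Suppose $x\in X$ violates each constraint of $S_{IJ}$ by at most a sufficiently small $\tau$. Then $S_{IJ}$ is nonempty by compactness. Hoffman's bound [7] gives $x^*\in S_{IJ}$ with $\|x-x^*\|+\|F(x)-F(x^*)\|\le C_0\tau$, where $C_0\ge1$ is fixed.

By Lemma 2.1, some $\tau_1=Ch$ bounds $\|y-F(x)\|$ and all $|\min\{x_i,F_i(x)\}|$. Put $\tau_{j+1}=8C_0\tau_j$. One of the first $2n+1$ intervals $(\tau_j,\tau_{j+1}]$ contains none of the numbers $x_i,F_i(x)$. For this $j$, take $I=\{i:x_i\le\tau_j\}$ and $J=\{i:F_i(x)\le\tau_j\}$, and obtain $x^*$ as above with $\tau=\tau_j\le Ch$. Monotonicity gives
$$(\hat x-x^*)^TE\le\sum_i(\hat x_i-x_i^*)(\hat y_i-F_i(x^*)).$$

If $x_i^*=F_i(x^*)=0$, the $i$th term is $-|\hat x_i\hat y_i|$. Otherwise let $w^*$ be the positive one of these two numbers, $w$ the corresponding member of $(x_i,y_i)$, and $v$ the other member. Then $w\ge7C_0\tau_j$, $|v|\le2\tau_j$ and $w^*\le2w$. Hence $d=g(-v/w)\le C|v/w|^{\bar p}$, and the $i$th term is
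$$-d\hat w(\hat w-w^*)\le-\tfrac12d\hat w^2+\tfrac12d(w^*)^2\le-\tfrac12|\hat x_i\hat y_i|+Ch^{\bar p}.$$

On the other hand, $\|x-x^*\|\le Ch$ gives
$$(\hat x-x^*)^TE/\varepsilon\ge\tfrac34\|\Delta x\|^2+\rho x^T\Delta x-Ch.$$
Since $h\le h^{\bar p-1}\le\eta$, (8) follows. □

**Proposition 3.2.** *Suppose that $t>1/2$, (A1) holds and $\bar x\in\operatorname{ri}S$. There is $r_0>0$ such that every $z\in\Omega$ with $\|z-(0,\bar x)\|\le r_0$ has either $\alpha=1$ or $\|x'-x\|>\delta r_0$.*

**Proof.** It suffices to show that (1) holds for every $\alpha\in(0,1]$ with $\alpha\|\Delta x\|\le r_0$. Below, $o(\cdot)$ refers to $r_0\to0$. We have $\|D\|\le Ch^p$, and (8) gives $\hat w^TD\hat w\le Ch$. Thus $\|\hat v\|=o(h)$.

Let $\zeta_i=(1-\alpha)(w_i,v_i)+\alpha(\hat w_i,\hat v_i)$. Its first entry is close to $\bar w_i$. Its second entry has modulus at most $2|v_i|$, because $\alpha|\hat v_i|\le Cd_i$. Hence $|\partial_1\phi_p(\zeta_i)|\le Cd_i$ and $|\partial_2\phi_p(\zeta_i)|\le2$. Convexity and homogeneity give
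$$(1-\alpha)\phi_p(w_i,v_i)\le\phi_p(\zeta_i)=\nabla\phi_p(\zeta_i)^T\zeta_i\le(1-\alpha)\phi_p(w_i,v_i)+C\alpha|\hat v_i|.$$
The last term in (2) has norm at most $\alpha r_0h$, and $\hat\varepsilon=o(h)$. Therefore $\|H_p(z+\alpha\Delta z)\|\le(1-\alpha+\alpha\,o(1))h$. This implies (1), since $2\sigma<1$. □

The next two propositions treat the cases in which $\varepsilon$ dominates $D$ and in which $D$ dominates $\varepsilon$.

**Proposition 3.3.** *Suppose that $t>1/2$, (A1) holds and $\bar x\in\operatorname{ri}S$. Put $\nu=\min\{p,2t\}$. If $\|z-(0,\bar x)\|$ and $h^\nu/\varepsilon$ are sufficiently small, then $\alpha=1$ and*
$$\|\Delta x\|\le Ch^\nu/\varepsilon,\qquad h'\le Ch^\nu.$$

**Proof.** Put $R=1+\|\Delta x\|$. Then $\|\hat v\|\le Ch^\nu R$ and $\rho\le h^\nu/\varepsilon$. Let $u$ be the orthogonal projection of $\Delta x$ onto $L$. By (7), $\|\Delta x-u\|\le ChR$. By (6),
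$$\|u\|\le C(\rho+\|\hat v\|/\varepsilon)\le CRh^\nu/\varepsilon.$$
Since $h\le h^\nu/\varepsilon$, the first estimate follows. By (2), a full step gives $w'>0$ and $\|v'\|\le\|\hat v\|+\varepsilon\|\Delta x\|\le Ch^\nu$. Thus $h'\le\hat\varepsilon+2\|v'\|\le Ch^\nu$, and this step is accepted. □

For $\lambda>0$ in $\mathbb R^n$, define the weighted least squares point
$$W(\lambda)=\arg\min\Big\{\sum_i\lambda_iw_i^2:\ w\in\mathcal A\Big\}.$$
It is continuous in $\lambda$ and unchanged when $\lambda$ is multiplied by a positive number.

**Proposition 3.4.** *Suppose that (A1) holds, $z\in\Omega$, $x$ lies in a fixed bounded set, $w>0$ and $d>0$. If $\chi=(\varepsilon+\|D\|^2)/\min_id_i$ is sufficiently small, then*
$$\|\hat w-W(d)\|\le C\chi(1+\|W(d)\|),\qquad\|\Delta x\|\le C(1+\|W(d)\|).$$

**Proof.** Put $R=1+\|\hat w\|$. Since $\|D\|\le\chi$, we have $\|\Delta x\|\le CR$ and $\|E\|\le C\varepsilon R$. From $\hat x_N=\hat v_N$ and $F_B(\hat x)=\hat v_B-E_B$, we obtain
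$$\hat w=W(d)+\tilde u+\zeta,\qquad u\in L,\qquad\|\zeta\|\le C(\|D\|+\varepsilon)R.$$
Optimality gives $\tilde u^TDW(d)=0$. So (6) yields $\tilde u^TD\tilde u=-u^TE-\tilde u^TD\zeta$. Hence $\|\tilde u\|+\|\zeta\|\le C\chi R$, and both estimates follow. □

## 4. Global convergence and the least-norm solution

For $\bar x\in S$, let $L(\bar x)\subseteq L$ be the direction space of the smallest face of $S$ containing $\bar x$. Call $\bar x$ *critical* if $\bar x\perp L(\bar x)$. A critical point is the least-norm point of the affine hull of a face, so there are only finitely many.

**Theorem 4.1.** *Suppose that $t=1/2$, or that $S$ is bounded and $2t<\bar p$. Then every standard run converges to a solution. If $t=1/2$, the limit is critical.*

**Proof.** By Lemma 2.1 the run is bounded and $h_k\to0$, so we may discard finitely many iterates and use (8). Since $\varepsilon\ge\kappa h^{2t}$, we have $\eta\le Ch^{\bar p-2t}$. In particular, $\Delta x$ is bounded. By (1), $\sum\alpha_kh_k^a<\infty$ for every $a>0$. Hence $\sum\alpha_k\sqrt{\eta_k}<\infty$.

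Call a step *long* if $\|\Delta x\|^2>8C_*\eta$. The other steps have finite total length. For a long step, (8) gives $\rho x^T\Delta x\le-\frac58\|\Delta x\|^2$, and so
$$\|x'\|^2\le\|x\|^2-\frac{\alpha}{4\rho}\|\Delta x\|^2.$$
It follows that
$$\sum_{\text{long steps}}\alpha\|\Delta x\|^2/\rho<\infty,\qquad x^{k+1}-x^k\to0.\tag{9}$$
If all accumulation points are critical, their number is finite, and (9) gives convergence.

Now let $\bar x$ be a noncritical accumulation point, and choose $u\in L(\bar x)$ with $u^T\bar x\ne0$. If $u_i\ne0$ then $\bar x_i>0$, and if $(Mu)_i\ne0$ then $F_i(\bar x)>0$. So for $x$ in a neighborhood of $\bar x$, (3) and (5) give $|u^TE|\le Ch^p$. Therefore
$$\rho\le C(\|\Delta x\|+\eta).\tag{10}$$
For long steps this means $\rho\le C\|\Delta x\|$. By (9), the steps that start in this neighborhood have finite total length. Hence the run converges to $\bar x$.

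Finally, let $t=1/2$. Then $\rho\ge\kappa$ and $\varepsilon'\ge(1-(1-\kappa)\alpha)\varepsilon$, so $\varepsilon_k\to0$ forces $\sum\alpha_k=\infty$. At a noncritical limit, (10) would give $\|\Delta x^k\|\ge c$ for large $k$. This contradicts the finite total length. □

**Theorem 4.2.** *Suppose that $t=1/2$ and that (A1) and (A2) hold. Then, for every $p>1$, every standard run converges to the least-norm solution.*

**Proof.** Let $\bar x$ be the limit and $T=\{j:\bar w_j=0\}$. By (A2), for each $j\in T$ there is $u^j\in L$ with $\tilde u^j_T=(e_j)_T$. Put $\mu_j=\bar x^Tu^j$. Since $\bar x$ is critical,
$$\bar x^Tu=\mu^T\tilde u_T\qquad(u\in L).\tag{11}$$
If $\mu\ge0$, then $\bar x^T(x-\bar x)\ge0$ on $S$ and we are done. Suppose that some $\mu_j<0$. Below, $k$ is large.

We have $\varepsilon\asymp\hat\varepsilon\asymp h$, and the last term in (2) is $\alpha\,o(\varepsilon)$. Put $\tau=\alpha\hat\varepsilon/\varepsilon'\in[\kappa\alpha,1]$, so that $\sum\tau_k=\infty$. For $i\notin T$, (3) gives $\hat v_i=O(\varepsilon^p)$, and hence
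$$v_i'/\varepsilon'=(1-\tau)v_i/\varepsilon+\tau\,o(1).$$
Thus $v_i/\varepsilon\to0$. Using $u^j$ in (6), we obtain
$$v_j/\varepsilon=\mu_j+o(1),\qquad \hat v_j/\hat\varepsilon=\mu_j+O(\|\Delta x\|)+o(1)\qquad(j\in T).\tag{12}$$

Consider the concave function
$$\ell(w)=\sum_{\mu_j<0}|\mu_j|w_j-\sum_{\mu_j>0}\mu_j(w_j)_+=-\mu^Tw_T-\sum_{\mu_j>0}\mu_j(-w_j)_+.$$
Along the run, $\ell\to0$. Put $m=\ell/\varepsilon$, fix a small $a>0$, and distinguish two cases.

*Case (i): $\|\Delta x\|\le a$.* If $\mu_j>0$, then $\hat v_j>0$ by (12), so $\hat w_j\le0$. If $\mu_j<0$ and $a$ is small enough, then (4) and (12) give
$$\hat w_j/\hat\varepsilon\ge(w_j/\varepsilon)_++c+c(w_j/\varepsilon)_+^p.$$
We sum these inequalities with weights $|\mu_j|$ and use the concavity of $\ell$ to obtain
$$\ell'\ge(1-\alpha)\ell+\alpha\hat\varepsilon\,(m_++c+c\,m_+^p).\tag{13}$$

*Case (ii): $\|\Delta x\|>a$.* By (8), $\bar x^T\Delta x\le-a^2/2$. By (7), there is $u\in L$ with $\Delta x=u+O(\varepsilon)$ and $\hat w-w=\tilde u+O(\varepsilon)$. Hence, by (11), $-\mu^Tw_T$ increases by at least $\alpha(a^2/2-o(1))$.

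For $\mu_j>0$, the term $(-w_j)_+$ increases by at most $\alpha\,o(1)$. Indeed, if $w_j\le\varepsilon|\log\varepsilon|$, then (4) and (12) give $\hat w_j-w_j=o(1)$. If $w_j>\varepsilon|\log\varepsilon|$ and $w_j'<0$, then $\alpha\ge c\varepsilon|\log\varepsilon|$, whereas $|w_j'|\le Ch'\le C\varepsilon$. Thus
$$\ell'\ge\ell+c\alpha.\tag{14}$$

Since $\ell,\varepsilon\to0$, both cases imply $\ell'\ge(1-\alpha)\ell+\alpha\hat\varepsilon(m+c)$, that is, $m'\ge m+c\tau$. Hence $m\to\infty$. For large $m$, both (13) and (14) give $\ell'\ge\ell>0$, because $p>1$. This contradicts $\ell\to0$. □

## 5. The threshold $2t=p^2$

In this section, we assume that $t>1/2$ and that (A1) holds. To compare the two sides of the threshold, we use the starting points
$$z^0=(r,\ \bar x+r\xi),\qquad\bar x\in\operatorname{ri}S,\quad\xi\in\mathbb R^n.\tag{15}$$
For small $r>0$ they satisfy $h_0\asymp r$ and belong to $\Omega$.

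**Theorem 5.1.** *Suppose that $1<2t<p^2$, and put $\nu=\min\{p,2t\}$. For every $\bar x\in\operatorname{ri}S$, every $\xi$ and all small $r$, the run from (15) takes only full steps and converges, with $h_{k+1}\le Ch_k^\nu$. Moreover,*
$$\lim_{r\downarrow0}\ \sup_k\|x^k-\bar x\|=0.$$
*Every point of $\operatorname{ri}S$ is the limit of some run.*

**Proof.** Whenever Proposition 3.3 applies at step $k$, it gives
$$h_{k+1}\le Ch_k^\nu\le h_k/2,\qquad h_{k+1}^\nu/\varepsilon_{k+1}\le Ch_k^{\nu^2-2t}.$$
The hypothesis says exactly that $\nu^2>2t$. By induction, the proposition applies at every step, and the total length of $\{x^k\}$ is at most $C(r^{\nu-1}+r^{\nu^2-2t})$.

For the last assertion, take a small closed ball of $\operatorname{aff}S$ centered at $\bar x$. For $x$ in this ball, let $\Gamma_r(x)$ be the limit of the run from $(r,x)$. The estimates are uniform on the ball, so $\Gamma_r$ is continuous and tends uniformly to the identity as $r\downarrow0$. Brouwer's theorem, applied to $x\mapsto\bar x+x-\Gamma_r(x)$, gives a point with $\Gamma_r(x)=\bar x$. □

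**Remark 5.1.** For small $h$, every step has $\varepsilon'\ge\kappa\varepsilon^{2t}$. Also, $\partial_1\phi_p(1,\theta)\sim-c_p|\theta|^p$ and Euler's identity show that $\phi_p$ is not strongly semismooth at $(1,0)$ when $p<2$. Property 2.1(c) and Theorem 4.3 of [3] therefore need restrictions on the parameters. We use neither.

Above the threshold, few strictly complementary solutions can be limits. The next theorem covers all runs, including the standard ones.

**Theorem 5.2.** *Suppose that $2t>p^2$, that $L\cap\mathbb R^n_+=\{0\}$, and that no coordinate $w_i$ is constant on $P$. Then the points of $\operatorname{ri}S$ that are limits of runs lie in finitely many proper affine subspaces of $\operatorname{aff}S$.*

The geometric hypotheses and (A1) hold, for example, if $M$ is symmetric, $S$ is bounded and no $x_i$ is constant on $S$.

**Proof.** Let a run converge to $\bar x\in\operatorname{ri}S$. By Proposition 3.2, its steps are eventually full. Excluding one point of $\operatorname{aff}S$, we may assume $\bar x\not\perp L$. Then (6) gives $\varepsilon\le C\|v\|$, so $h\asymp\|\theta\|$ and $\|D\|\asymp h^p$.

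By Stiemke's theorem of the alternative, there is $\pi>0$ with $\pi\perp L$. By (2) and (7),
$$v'\in-D\hat w+L+O(h^2).\tag{16}$$
Since $p<2$ and $\hat w\to\bar w>0$, it follows that $-\pi^Tv'\ge ch^p$. Thus $h'\ge ch^p$ and $\varepsilon'=\kappa h^{2t}=o((h')^p)$. In other words, $\varepsilon=o(\|D\|)$ along the run.

Now (2) gives $\theta_i'=c_p|\theta_i|^p+o(\|\theta\|^p)$. So the numbers $\vartheta_i=|\theta_i|/\|\theta\|_\infty\in[0,1]$ satisfy $\vartheta_i'=\vartheta_i^p+o(1)$. Such a sequence either tends to $1$ or tends to $0$. The set $J$ of indices with limit $1$ is nonempty. Dividing the second identity in (6) by $\|D\|$ and passing to the limit gives
$$\sum_{i\in J}\tilde u_i\bar w_i=0\qquad(\tilde u\in\tilde L).$$
This cannot hold at every $\bar w\in\mathcal A$, for then $w_J$ would be constant on $P$. As there are finitely many sets $J$, the proof is complete. □

We now determine where the iterates go instead. For the rest of this section, $S$ is bounded, $\dim S\ge1$ and $2t>p^2$.

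Since $\tilde u^Tu=\|u\|^2$ on $L$, we have $\mathbb R^n=L\oplus\tilde L^\perp$. Let $Q$ be the projector onto $\tilde L^\perp$ along $L$. For the data in (15), put
$$\psi(\xi)=((M\xi)_B,\xi_N),\qquad a=\psi(\xi)+\bar x,\qquad b=Q\big(|a_j|^p\bar w_j^{1-p}\big)_{j=1}^n,\qquad\omega_i=\frac{|b_i|}{\bar w_i}.$$

**Lemma 5.1.** *For almost every $(\bar x,\xi)\in S\times\mathbb R^n$, the numbers $\omega_i$ are positive and distinct.*

**Proof.** We use the following fact. Let $l_j$ be pairwise nonproportional, nonzero affine functions, let $R_j$ be polynomials, and let $\beta\notin\mathbb Z$. If $\sum_jR_j|l_j|^\beta$ vanishes on a set of positive measure, then all $R_j$ vanish identically.

Indeed, by analyticity the sum vanishes on an open set. Restrict it to a generic line and continue it analytically around the zero of one nonconstant $l_j$. This multiplies the $j$th term by a factor different from $1$ and fixes the others, so $R_j=0$. At most one $l_j$ is constant, and its term then vanishes too.

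The map $\psi$ has kernel $L$, and its range is orthogonal to $\tilde L$. So $\psi$ and $Q$ both have range $\tilde L^\perp$. As $P$ is bounded, $\tilde L\cap\mathbb R^n_+=\{0\}$. Hence no $\psi_j$ and no row of $Q$ is zero.

Let $i\ne j$. If $\psi_i,\psi_j$ are proportional, or if rows $i,j$ of $Q$ are, then $e_i-\beta e_j\in\tilde L$ for some $\beta>0$. In that case $w_i,w_j$ are not proportional on $\mathcal A$, since one increases and the other decreases in this direction.

Each of the events $\omega_i=0$ and $\omega_i=\omega_l$, with $l\neq i$, is covered by equations
$$\sum_jR_j(\bar w)\,\bar w_j^{1-p}|a_j|^p=0,\qquad R_j=Q_{ij}\quad\text{or}\quad R_j=Q_{ij}w_l\pm Q_{lj}w_i.$$
By the preceding two paragraphs, some $R_{j_0}$ is not identically zero on $\mathcal A$. Suppose that, for a given $\bar x$, the equation holds for a set of $\xi$ of positive measure. Let $J$ consist of those $j$ for which $a_j$ is proportional to $a_{j_0}$ as a function of $\xi$, and write $\psi_j=\beta_j\psi_{j_0}$ for $j\in J$. The fact above, with exponent $p\in(1,2)$, gives
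$$\sum_{j\in J}|\beta_j|^pR_j(\bar w)\,\bar w_j^{1-p}=0.$$
The functions $w_j$, $j\in J$, are pairwise nonproportional, and the $\beta_j$ do not depend on $\bar x$. For each of the finitely many possible $J$, the same fact with exponent $1-p$ confines $\bar x$ to a null set. Fubini's theorem finishes the proof. □

For such data, define the *orbit*
$$\mathbf w^1=\bar w,\qquad\mathbf w^{k+1}=W(\omega^{p^k})\quad(k\ge1).$$
For $\iota>0$, let $\mathcal B_k(\iota)$ be the set of $\lambda>0$ with $|p^{-k}\log\lambda_i-\log\omega_i|\le\iota$ for all $i$.

**Lemma 5.2.** *Let the $\omega_i$ be positive and distinct, and let $\iota$ be sufficiently small. There is $w^\infty\in\mathcal A$, determined by the vanishing of $\dim S$ coordinates, such that $W(\lambda)\to w^\infty$ uniformly for $\lambda\in\mathcal B_k(\iota)$ as $k\to\infty$. If (A2) holds and all $\mathbf w^k>0$, then $w^\infty$ is a vertex of $P$, and there is $C_1$ such that, for all $k\ge1$,*
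$$\exp(-C_1p^k)\le W_i(\lambda)\le C_1\qquad(\lambda\in\mathcal B_k(\iota),\ 1\le i\le n).\tag{17}$$

**Proof.** Scan the indices in order of decreasing $\omega_i$. Keep an index if its coordinate functional on $\tilde L$ is independent of those already kept. Let $J$ be the resulting set, and define $w^\infty\in\mathcal A$ by $w^\infty_J=0$.

For $j\in J$, let $\tilde u^j\in\tilde L$ satisfy $\tilde u^j_J=(e_j)_J$. By construction, $\tilde u_i^j\ne0$ with $i\notin J$ implies $\omega_i<\omega_j$. The point $W=W(\lambda)$ satisfies
$$W=w^\infty+\sum_{j\in J}W_j\tilde u^j,\qquad\lambda_jW_j=-\sum_{i\notin J}\tilde u^j_i\lambda_iW_i\quad(j\in J).$$
For small $\iota$, we have $\lambda_i/\lambda_j\to0$ uniformly whenever $\omega_i<\omega_j$. Hence $W\to w^\infty$.

If the orbit is positive, then $w^\infty\ge0$ is a vertex, and (A2) gives $w_i^\infty>0$ for $i\notin J$. Fix $j\in J$. Since $P$ is bounded, some $i\notin J$ has $\tilde u^j_i\ne0$. Take the one with the largest $\omega_i$. Then
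$$W_j=\big(-\tilde u_i^jw_i^\infty+o(1)\big)\lambda_i/\lambda_j.$$
The leading constant is nonzero, and it is positive because the orbit is. This proves (17) for large $k$. For the remaining $k$ it follows by continuity, after decreasing $\iota$. □

**Theorem 5.3.** *Suppose that $2t>p^2$, (A1) holds, $S$ is bounded and $\dim S\ge1$. For almost every $(\bar x,\xi)\in S\times\mathbb R^n$, the run from (15) has the following properties.*

(a) *If $\mathbf w^1,\dots,\mathbf w^K>0$, then $w^k\to\mathbf w^k$ and $\hat w^k\to\mathbf w^{k+1}$ as $r\downarrow0$, for $1\le k\le K$.*

(b) $\displaystyle\liminf_{r\downarrow0}\ \sup_k\|x^k-\bar x\|>0.$

(c) *If (A2) holds and all $\mathbf w^k>0$, then for all small $r$ the run takes only full steps and converges to the vertex of $S$ corresponding to $w^\infty$.*

**Proof.** Take $(\bar x,\xi)$ as in Lemma 5.1. We have $v^0=ra+O(r^2)$. By Proposition 3.3, the first step is full and $w^1\to\bar w$. Relation (16) holds for this step by (2) and (7). Also $\operatorname{dist}(v^1,\tilde L^\perp)=O(r^{2t})$ by (6). Therefore
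$$v^1=Qv^1+o(r^p)=-c_pr^p(b+o(1)).\tag{18}$$

We prove (a) and (c) together, taking $K=\infty$ in (c). For small $\iota$, (17) holds for $k<K$, by continuity in (a) and by Lemma 5.2 in (c). Put $\Lambda_0=\log r$ and $\Lambda_{k+1}=p\Lambda_k+\log c_p$. We claim that there is a constant $A$ such that, for small $r$ and all finite $k$ with $1\le k\le K$,
$$\begin{gathered}\tfrac12\exp(-C_1p^k)\le w_i^k\le2C_1,\qquad\varepsilon_k\le(Ar)^{2tp^{k-1}},\\ \big|\log|\theta_i^k|-\Lambda_k-p^{k-1}\log\omega_i\big|\le\iota\,p^{k-1}(1-p^{-k}).\end{gathered}\tag{19}$$
Enlarge $C_1$ so that the first bounds hold at $k=1$. Choose $A$ so that $h_0\le Ar$ and so that the bounds on $w^k$ and $\theta^k$ imply $4\|v^k\|\le(Ar)^{p^k}$ for every $k$. Then (19) holds for $k=1$ by (18).

Assume (19) at some $k<K$. Write $\langle m\rangle$ for any quantity of the form $\exp(p^k(m\log r+O(1)))$, where $O(1)$ is uniform in $k$ and $r$. Then
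$$w_i^k=\langle0\rangle,\qquad|\theta_i^k|=\langle1\rangle,\qquad h_k=\langle1\rangle,\qquad d_i=\langle p\rangle,\qquad\varepsilon_k\le\langle2t/p\rangle.$$
So the number $\chi$ of Proposition 3.4 is at most $\langle2t/p-p\rangle$. The exponent $2t/p-p$ is positive by hypothesis.

By (3), $\exp(-\Lambda_{k+1})d\in\mathcal B_k(\iota)$ for small $r$. Hence $W(d)$ satisfies (17). By Proposition 3.4 and (2), a full step gives
$$w_i^{k+1}=W_i(d)+O(\chi),\qquad v_i^{k+1}=-d_i\big(W_i(d)+O(\chi)\big).\tag{20}$$
As $r\downarrow0$, we have $\chi/W_i(d)\to0$ uniformly in $k$. Thus $w^{k+1}$ satisfies the bounds in (19), and
$$\log\theta_i^{k+1}=p\log|\theta_i^k|+\log c_p+o(1)$$
uniformly in $k$. Once this $o(1)$ is at most $\iota c_p$ in modulus, the bound on $\theta^{k+1}$ in (19) follows.

The full step is accepted, because it gives $h_{k+1}\le\langle p\rangle$. Finally, $h_k\le\varepsilon_k+2\|v^k\|\le(Ar)^{p^k}$, so $\varepsilon_{k+1}\le(Ar)^{2tp^k}$. This proves (19).

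Since $\iota$ can be arbitrarily small, (a) follows from (19), (20), Proposition 3.4 and the continuity of $W$. Part (c) follows from (20) and Lemma 5.2 on letting $k\to\infty$.

For (b), recall that $w^\infty$ has a zero coordinate. Hence there is a first $K$ with $\|\mathbf w^{K+1}-\bar w\|>\frac12\min_i\bar w_i$. Suppose that $\sup_k\|x^k-\bar x\|\to0$ along a sequence $r\downarrow0$. Then all steps are full for small $r$, by Proposition 3.2. So (a) gives $w^{K+1}\to\mathbf w^{K+1}\ne\bar w$, a contradiction. □

**Remark 5.2.** The proof of Theorem 5.3 uses no positive lower bound on $\kappa$, and it verifies (1) with $2\sigma$ in place of $2\sigma(1-\gamma\bar\varepsilon)$. Hence the theorem also holds for the standard runs with $\bar\varepsilon=r$. In Theorem 5.1, by contrast, $\bar\varepsilon$ is fixed while $r\downarrow0$.

## 6. Examples

**Example 6.1** (*Repeated columns*). Suppose that (A1) holds and that $\mathcal A$ is given by equations $\sum_{i\in I}\pi_iw_i=1$, one for each block $I$ of a partition of $\{1,\dots,n\}$, with all $\pi_i>0$. This happens in nonnegative least squares when the columns of a strictly complementary problem of full column rank are repeated with positive factors.

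Then $S$ is bounded, (A2) holds, and
$$W_i(\lambda)=\frac{\pi_i/\lambda_i}{\sum_{j\in I}\pi_j^2/\lambda_j}>0\qquad(i\in I).$$
So the positivity hypothesis of Theorem 5.3(c) is automatic. Since $b\in\tilde L^\perp$, the numbers $\omega_i$ are proportional to $\pi_i/\bar w_i$ on each block. The limiting vertex therefore keeps, in each block, only the index with the largest $\bar w_i/\pi_i$.

For instance, let $F(x)=(\mathbf 1^Tx-1)\mathbf 1$ with $n\ge2$, so that $S$ is the unit simplex. For $t=1/2$, every standard run converges to the barycenter. For $t=1$, consider the run from (15) for almost every $(\bar x,\xi)$ and small $r$. If $p>\sqrt2$, it converges to a point near $\bar x$. If $p<\sqrt2$, it follows the orbit $\bar x^{p^k}/\|\bar x^{p^k}\|_1$ and converges to the vertex indexed by the largest coordinate of $\bar x$.

**Example 6.2** (*Convergence to the solution of largest norm*). Let $p=1.1$, $t=1/2$, $n=4$, $q=-\mathbf 1$ and
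$$M=\mathbf 1\mathbf 1^T+\begin{pmatrix}K&0\\0&0\end{pmatrix},\qquad K=\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.$$
Here $S=\{(\tau,\tau,\tau,1-3\tau):0\le\tau\le1/3\}$. Assumption (A1) holds, but (A2) fails at $e_4$, the solution of largest norm. We show that, *for all sufficiently small $\bar\varepsilon$, the standard runs from a nonempty open set of points $x^0$ converge to $e_4$.* The cause is a cycle of sign patterns, similar to the cycles of the Newton-min method in [2].

Write the Newton equation as $\hat y_i=-d_i\hat x_i$. If $y_i=-\lambda x_i$ with $\lambda>0$, then (3) gives $d_i=g(\lambda)$ when $x_i>0$ and $d_i=1/g(1/\lambda)$ when $x_i<0$. Let
$$\mathcal D=[0.001,0.01]\times[0.05,0.1]\times[3.8,6].$$
For $(d_1,d_2,d_3)\in\mathcal D$, let $Z$ solve $(M+\operatorname{diag}(d_1,d_2,d_3,0))Z=-e_4$. By Cramer's rule, $Z_1,Z_2,Z_3$ are positive multiples of
$$d_2d_3+3+d_2-d_3<0,\qquad d_3d_1+3+d_3-d_1>0,\qquad d_1d_2+3+d_1-d_2>0.$$
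So pairs with these signs and with $-y_i/x_i=d_i$ produce the new weights $(1/g(1/d_1),g(d_2),g(d_3))$.

The function $g$ increases on $(0,\infty)$. Indeed, $g=(1-(1-\zeta^{1/c_p})^{c_p})/(1+\zeta)$ with $\zeta=(\theta^p/(1+\theta^p))^{c_p}$, and the numerator is convex in $\zeta$ and vanishes at $0$. Direct evaluation gives the following rounded values.

| $\theta$ | 0.05 | 0.1 | 3.8 | 6 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $g(\theta)$ | 0.0019 | 0.0039 | 0.071 | 0.087 | 0.185 | 0.249 |

Hence $(g(d_2),g(d_3),1/g(1/d_1))$ lies in a compact subset of the interior of $\mathcal D$. Note also that the problem is invariant under cyclic shifts of the first three indices.

Fix a small $\iota>0$. Let $U$ be the set of $z\in\Omega$ such that $\varepsilon\le\bar\varepsilon$, $\|x-e_4\|<\iota\kappa$, $x_iy_i<0$ for $i\le3$, and some cyclic shift of $(d_1,d_2,d_3)$ is interior to $\mathcal D$. On $U$ we have $h\le C\bar\varepsilon$ and $d_4\le Ch^p$. Therefore
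$$s:=\hat\varepsilon+d_4\le C\bar\varepsilon^{\,p-1}h.$$

The Newton equation reads
$$(M+D+\varepsilon I)(\hat x-e_4)=-se_4+(\varepsilon-\hat\varepsilon)(x-e_4).$$
Its last term has norm at most $\iota\hat\varepsilon$. Hence $\hat x-e_4=s(Z+O(\iota+\bar\varepsilon))$. By (2), a full step gives
$$-y_i'/x_i'=d_i+O(\iota+\bar\varepsilon)\quad(i\le3),\qquad\|x'-e_4\|+h'\le Cs.$$
For small $\bar\varepsilon$, this step is accepted, $h'\le h/2$, and $Cs<\iota\kappa$. Thus $U$ is invariant, and every run in $U$ converges to $e_4$.

Finally, take $(d_1,d_2,d_3)\in\mathcal D$ and $x^0=e_4+rZ$ with small $r>0$. At $\varepsilon_0=\bar\varepsilon$ we have $-y_i/x_i=d_i-\bar\varepsilon$ for $i\le3$. So $(\bar\varepsilon,x)\in U$ for all $x$ near $x^0$, which proves the claim.

## 7. Conclusions

We have shown that $p$ and $t$ affect which solution of a monotone LCP the regularization semismooth Newton method computes. For $t=1/2$, under (A1) and (A2), it selects the same solution as exact Tikhonov regularization. For $1<2t<p^2$, every strictly complementary solution is a possible limit of a local run. For $2t>p^2$, with (A1) and a bounded solution set of positive dimension, almost every solution is unstable, and in the setting of Theorem 5.3(c) the iterates converge to a vertex. We have not treated the boundary case $2t=p^2$ or nonlinear $F$, and we have not determined what happens after the orbit of Theorem 5.3 leaves the relative interior of $P$.
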